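\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\osc}{\operatorname{osc}}

\title{Stability of conditional Sequential Monte Carlo by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Sequential Monte Carlo (cSMC) is the Markov kernel with which the
particle Gibbs sampler updates a hidden path. Kuhlenschmidt and Singh bounded
the distance between the law of its output and the target by an explicit
quantity of order $n/N$, for time horizon $n$ and $N$ particles. We give a short
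proof of a stronger bound. At each time we compare the reference particle with
one extra ordinary particle, and the error is then controlled by symmetry. No
moment inequality or minorization is used. The resulting total variation bound
is $(n+1)\kappa/(N+1)$, where $\kappa$ is the mixing constant of the model, and
it is attained asymptotically as $N\to\infty$. We also recover the accompanying
ergodicity result and central limit theorem.
\end{abstract}

\section{Introduction}

Bayesian inference for a Hidden Markov Model (HMM) by Markov Chain Monte Carlo
requires a way of updating the whole sequence of hidden states. The particle
Gibbs sampler of \cite{ADH} does this with conditional Sequential Monte Carlo
(cSMC): it runs a particle filter in which one particle is pinned to the current
path, and draws the next path from the final population. The posterior is
invariant for any number $N$ of free particles. The speed of mixing, however,
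depends on how $N$ compares with the time horizon $n$.

Uniform ergodicity for large $N$ was proved in \cite{CS} by coupling two particle
systems. Under mixing assumptions, \cite{ALV} and \cite{LDM} showed that $N$
proportional to $n$ is enough. Both minorize the kernel by a multiple of the
target, the first through a particle system with two pinned paths and the second
through a backward recursion based on Jensen's inequality. Expansions of the
kernel in $1/N$, which lead to the same scaling, were obtained in \cite{DKP} and
\cite{CDJ}.

Kuhlenschmidt and Singh \cite{KS} treat cSMC as a perturbation of the ordinary
particle filter and adapt the telescopic decompositions of \cite{DM}. They split
the error at each time into a sampling error and an error due to the reference
path, and estimate the two by different methods. This gives their stability
theorem, in a general form \cite[Theorem 4]{KS} and an explicit form
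\cite[Theorem 5]{KS}. The explicit form states that the cSMC kernel $P_n^N$ and
its target $\pi_n$ satisfy, for $n,N\ge1$ and $\|f\|_\infty\le1$,
\begin{equation}\label{eq:KS}
|P_n^N(f)-\pi_n(f)|\le\frac{2(n+1)\kappa-1}{N-1+2\kappa}+\frac{n\kappa^2}{N}.
\end{equation}
Here $\kappa=ac/\underline g$ collects the constants in the assumptions of
Section~\ref{sec:explicit}.

\subsection{Contributions}

We prove that
\[
|P_n^N(f)-\pi_n(f)|\le\frac{(n+1)\kappa}{N+1}\,\osc(f),
\qquad \osc(f)=\sup f-\inf f .
\]
This implies \eqref{eq:KS} for all $n$, $N$ and $\kappa$, and its constant cannot
be improved. One correction to the statement in \cite{KS} is needed: the lower
bound that defines $c$ must hold at time zero as well as at later times. This
can always be arranged by enlarging $c$, and without it \eqref{eq:KS} is false
(Remark~\ref{rem:zero}).

The proof is short because the local error is never split. It is the bias of a
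weighted average of $N$ independent points and one fixed point. Replacing the
fixed point by a further independent point moves the average very little and
makes it symmetric in $N+1$ variables. Symmetry then gives both the correct
centring and the factor $1/(N+1)$. The whole argument consists of
Lemma~\ref{lem:one} and the telescopic sum in Theorem~\ref{thm:general}. It
quotes no result about particle systems, not even the invariance of $\pi_n$.

The telescopic sum is that of \cite{DM,KS}, with the reference particle left
inside the empirical measure. The symmetry identity \eqref{eq:sym} is the
familiar reason why cSMC with a single time step preserves its target
\cite{ADH,ALV}. Other work close to Lemma~\ref{lem:one} is credited after its
proof.

Section~\ref{sec:def} fixes notation. Section~\ref{sec:one} treats one selection
step, and Section~\ref{sec:tele} sums over time. Section~\ref{sec:explicit}
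derives \eqref{eq:KS} and uniform ergodicity. Section~\ref{sec:clt}, which is
independent of the stability proof, obtains the central limit theorem of
\cite{KS} by a standard induction. Section~\ref{sec:disc} compares the proof with
earlier ones.

\section{Definitions and notation}\label{sec:def}

Consider a Markov chain on $\X$ with initial law $m_0$ and transition density
$q$, and potentials $G_k:\X\to[0,\infty)$. In an HMM, $G_k$ is the likelihood of
the $k$th observation. All functions are measurable, and a function of $x_k$ is
also regarded as a function of the path $x_{0:k}$. For $\varphi$ on $\X^{k+1}$,
$k\ge1$, put
\[
Q_k\varphi(x_{0:k-1})=G_{k-1}(x_{k-1})\int q(x_k\mid x_{k-1})\,\varphi(x_{0:k})\,dx_k ,
\]
and let $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. The predictive
law and the target on $\X^{n+1}$ are
\[
\eta_n(f)=\frac{m_0(Q_{0,n}f)}{m_0(Q_{0,n}1)},\qquad
\pi_n(f)=\frac{m_0(Q_{0,n}(G_nf))}{m_0(Q_{0,n}G_n)},
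\]
where the denominators are assumed positive and finite.

We describe the algorithm in terms of paths $\xi_k^i\in\X^{k+1}$, which removes
the need for ancestor indices.

\begin{algorithm}[cSMC]\label{alg:csmc}
Given a reference path $\bar x_{0:n}$, set $\xi_k^0=\bar x_{0:k}$ for
$0\le k\le n$.
\begin{itemize}
\item Draw $\xi_0^1,\dots,\xi_0^N$ independently from $m_0$.
\item For $k=1,\dots,n$, and independently for $i=1,\dots,N$, choose one of
$\xi_{k-1}^0,\dots,\xi_{k-1}^N$ with probability proportional to $G_{k-1}$, and
extend it by one step of $q$ to obtain $\xi_k^i$.
\item Return one of $\xi_n^0,\dots,\xi_n^N$, chosen with probability
proportional to $G_n$.
\end{itemize}
\end{algorithm}

So that the selection probabilities are defined, reference paths are taken in
the set where every $G_k(\bar x_k)$ is positive. This set has full
$\pi_n$-measure and the algorithm never leaves it. All bounds below are uniform
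in the reference path, which we omit from the notation.

Let $\F_k$ be the $\sigma$-field generated by the particles up to time $k$, with
$\F_{-1}$ trivial, and let $S_k=\sum_{i=0}^N\delta_{\xi_k^i}$. Note that $S_k$
includes the reference. Given $\F_{k-1}$, the paths $\xi_k^1,\dots,\xi_k^N$ are
independent with common law $\mu_k$, where
\begin{equation}\label{eq:mu}
\mu_0=m_0,\qquad
\mu_k(\varphi)=\frac{S_{k-1}(Q_k\varphi)}{S_{k-1}(G_{k-1})}\quad(k\ge1).
\end{equation}
The cSMC kernel is the law of the returned path:
\[
P_n^N(f)=\E\left[\frac{S_n(G_nf)}{S_n(G_n)}\right].
\]

\section{Symmetry in the selection step}\label{sec:one}

We begin with a weighted average in which one point is held fixed. In this
section $0/0=0$.

\begin{lemma}\label{lem:one}
Let $Y_1,\dots,Y_N$ be independent with law $\mu$. Let $u,h$ be functions and $H$
a constant with $0\le u\le h\le H$ and $\mu(h)>0$. Put
\[
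R(y)=\frac{u(y)+U}{h(y)+T},\qquad U=\sum_{i=1}^Nu(Y_i),\quad T=\sum_{i=1}^Nh(Y_i).
\]
Then, for every $y$,
\[
\left|\E R(y)-\frac{\mu(u)}{\mu(h)}\right|\le\frac{H}{(N+1)\,\mu(h)} .
\]
\end{lemma}

\begin{proof}
Let $Y_0$ be one more independent draw from $\mu$. Since $R(Y_0)$ is a symmetric
function of $Y_0,\dots,Y_N$,
\begin{equation}\label{eq:sym}
\E[h(Y_0)R(Y_0)]=\frac1{N+1}\,\E\Big[R(Y_0)\sum_{i=0}^Nh(Y_i)\Big]
=\frac1{N+1}\,\E\sum_{i=0}^Nu(Y_i)=\mu(u).
\end{equation}
For every $z$ we have $R(z)\ge U/(H+T)$ and $1-R(z)\ge(T-U)/(H+T)$. Hence any two
values of $R$ differ by at most $H/(H+T)$. As $R(y)$ is independent of $Y_0$,
\[
|\mu(h)\,\E R(y)-\mu(u)|
=\big|\E\big[h(Y_0)\{R(y)-R(Y_0)\}\big]\big|
\le H\,\E\left[\frac{h(Y_0)}{h(Y_0)+T}\right]\le\frac{H}{N+1},
\]
where the last step is again by symmetry.
\end{proof}

The quantity $\E R(y)$ describes one step of iterated sampling importance
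resampling. For that kernel, \cite{CSTMO} also controls the bias through
invariance and the oscillation in $y$. For diffuse targets,
\cite[Proposition 2.8]{BDR} finds the exact convergence rate by minorization. In
our notation the rate is $\E[H/(H+T)]$ with $H$ the essential supremum of $h$,
and this is the quantity that the last display estimates.

\section{Telescopic decomposition}\label{sec:tele}

We apply the lemma with each particle weighted by its present and expected
future potential. As in \cite{KS}, define
\[
h_k=Q_{k,n}G_n,\qquad
\tau_{k,n}=\frac{\|h_k\|_\infty}{\mu_k(h_k)}\in[1,\infty],
\]
with $\tau_{k,n}=\infty$ if $h_k$ is unbounded or $\mu_k(h_k)=0$.

\begin{theorem}\label{thm:general}
For all $N\ge1$, $n\ge0$ and bounded $f:\X^{n+1}\to\mathbb R$,
\[
|P_n^N(f)-\pi_n(f)|\le\frac{\osc(f)}{N+1}\sum_{k=0}^n\E(\tau_{k,n}).
\]
\end{theorem}

\begin{proof}
We may assume that $0\le f\le1$ with $\osc(f)=1$, and that the sum is finite. Put
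$u_k=Q_{k,n}(G_nf)$, so that $0\le u_k\le h_k$, and
\[
r_{-1}=\pi_n(f),\qquad r_k=\frac{S_k(u_k)}{S_k(h_k)}\quad(0\le k\le n).
\]
Then $\E r_n=P_n^N(f)$. Since $Q_ku_k=u_{k-1}$ and $Q_kh_k=h_{k-1}$, formula
\eqref{eq:mu} gives $\mu_k(u_k)/\mu_k(h_k)=r_{k-1}$ for $k\ge1$. For $k=0$ the
same identity is the definition of $\pi_n$. Lemma~\ref{lem:one}, applied
conditionally on $\F_{k-1}$ with $Y_i=\xi_k^i$ and $y=\bar x_{0:k}$, therefore
gives
\[
\big|\E(r_k\mid\F_{k-1})-r_{k-1}\big|\le\frac{\tau_{k,n}}{N+1}.
\]
Take expectations and sum over $k=0,\dots,n$.
\end{proof}

For $\|f\|_\infty\le1$, the bound in \cite[Theorem 4]{KS} is
$a_1N^{-1}\sum_k\E(\tau_{k,n}^2)$, with an unspecified constant $a_1$, plus
nonnegative terms measuring the relative weight of the reference. Since
$\tau_{k,n}\ge1$, Theorem~\ref{thm:general} gives that bound with $a_1=2$ and
without the additional terms. The sum is printed in \cite{KS} as starting from
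$k=1$, but the term $k=0$ is needed (Remark~\ref{rem:zero}).

\section{Explicit bounds and uniform ergodicity}\label{sec:explicit}

Write $h_k=G_k\,p_{k+1,n}$, where $p_{n+1,n}=1$ and
\[
p_{k+1,n}(x_k)=\int\prod_{j=k+1}^nq(x_j\mid x_{j-1})\,G_j(x_j)\,dx_{k+1:n}
\qquad(0\le k<n).
\]
The assumptions of \cite{KS} are the following.
\begin{itemize}
\item[(A1)] For some $\underline g\in(0,1]$, we have
$\inf p_{k+1,n}\ge\underline g\,\sup p_{k+1,n}$ whenever $0\le k<n$.
\item[(A2)] For some $a<\infty$, we have $G_k\le a$ for all $k$.
\end{itemize}
Let $c>0$ be any constant such that
\begin{equation}\label{eq:c}
m_0(G_0)\ge c^{-1},\qquad
\int q(x'\mid x)\,G_k(x')\,dx'\ge c^{-1}\quad(x\in\X,\ 1\le k\le n),
\end{equation}
and put $\kappa=ac/\underline g\ge1$. Such a $c$ exists for each $n$, because
$m_0(G_0)>0$ and the integral is at least $\inf p_{k,n}/\sup p_{k+1,n}>0$.

\begin{theorem}\label{thm:explicit}
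Under (A1) and (A2), for all $N\ge1$, $n\ge1$ and bounded $f$,
\begin{equation}\label{eq:main}
|P_n^N(f)-\pi_n(f)|\le\frac{(n+1)\kappa}{N+1}\,\osc(f).
\end{equation}
In particular, \eqref{eq:KS} holds whenever $\|f\|_\infty\le1$.
\end{theorem}

\begin{proof}
By \eqref{eq:mu} and \eqref{eq:c} we have $\mu_k(G_k)\ge c^{-1}$, so
\[
\tau_{k,n}\le\frac{a\,\sup p_{k+1,n}}{c^{-1}\inf p_{k+1,n}}\le\kappa .
\]
Theorem~\ref{thm:general} now gives \eqref{eq:main}.

It remains to check that $2(n+1)\kappa/(N+1)$ is at most the right side of
\eqref{eq:KS}. Put $t=\kappa-1\ge0$. After multiplication by $N-1+2\kappa$, this
comparison becomes
\[
1+\frac{4(n+1)\kappa t}{N+1}\le n\kappa^2\Big(1+\frac{1+2t}{N}\Big).
\]
Dividing by $n$ shows that $n=1$ is the worst case. In that case, as $N+1\ge2$,
the right side exceeds the left by at least
\[
\frac{2(\kappa^2-1)+\kappa^2(1+2t)-8\kappa t}{N+1}=\frac{1-t^2+2t^3}{N+1}>0.
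\qedhere
\]
\end{proof}

To pass to iterates we use, as \cite{KS} does, the known invariance
$\pi_nP_n^N=\pi_n$ \cite{ADH,CS}. It implies that the $m$th power of the operator
$f\mapsto P_n^N(f)-\pi_n(f)$ is $f\mapsto(P_n^N)^m(f)-\pi_n(f)$. By
\eqref{eq:main} the operator has norm at most $2(n+1)\kappa/(N+1)$ for the
supremum norm. Moreover, the supremum norm of the error does not increase with
$m$, because $P_n^N$ is a Markov kernel. This proves the following strengthening
of \cite[Corollary 6]{KS}.

\begin{corollary}\label{cor:erg}
Under (A1) and (A2), for all $m,n,N\ge1$ and $\|f\|_\infty\le1$,
\[
\big|(P_n^N)^m(f)-\pi_n(f)\big|\le\Big(\frac{2(n+1)\kappa}{N+1}\Big)^m .
\]
If $N+1\ge C(n+1)$ with $C>0$, the left side is at most
$\min\{2\kappa/C,\,(2\kappa/C)^m\}$.
\end{corollary}

\begin{remark}[The constant $c$]\label{rem:zero}
In \cite{KS} only the second condition in \eqref{eq:c} is stated. Any $c$ that
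satisfies it will satisfy both once it is replaced by $\max\{c,1/m_0(G_0)\}$, a
change that involves neither $n$ nor $N$.

The first condition cannot simply be dropped. Take $\X=\{0,1\}$ with $q$ uniform,
$m_0(\{1\})=\varepsilon$, $G_0(1)=1$, $G_0(0)=\varepsilon^2$, and $G_k\equiv1$
for $k\ge1$. Let $\bar x_0=0$ and $f=2x_0-1$. As $\varepsilon\to0$ with $n$ and
$N$ fixed, $\pi_n(f)\to1$. At the same time $P_n^N(f)\to-1$, since all particles
start at $0$ with probability $(1-\varepsilon)^N$. Yet $a=\underline g=1$ and
$c=2$ meet all the other conditions, so \eqref{eq:KS} would bound the error by
$O(n/N)$ uniformly in $\varepsilon$. In this example $\tau_{k,n}=1$ for $k\ge1$
and the reference always has relative weight at most $1/(N+1)$. Thus
\cite[Theorem 4]{KS}, with an absolute constant $a_1$, also requires the term
$k=0$.

Finally, the existence of a single $c$ for all horizons should be read as an
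assumption in \cite{KS}. It does not follow from (A1) and (A2), as
$G_k\equiv2^{-k}$ shows.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
Fix $\kappa\ge1$. Let $m_0$ and every $q(\cdot\mid x)$ be uniform on $[0,1]$, and
let each $G_k$ be the indicator of $[0,1/\kappa]$. Then $a=\underline g=1$ and
$c=\kappa$ are admissible. At time $k$ the reference has selection probability
$1/(1+B_k)$, where the $B_k$ are independent $\mathrm{Binomial}(N,1/\kappa)$
variables. The mean of this probability is
\[
e_N=\frac{\kappa}{N+1}\big\{1-(1-1/\kappa)^{N+1}\big\}.
\]
Given all the particle positions, the selections are independent. Tracing the
returned path backwards shows that it lies in
$A=\{x_{0:n}:x_k=\bar x_k\text{ for some }k\}$ with probability
$1-(1-e_N)^{n+1}$, whereas $\pi_n(A)=0$. For $f=1_A$, the ratio of the two sides
of \eqref{eq:main} therefore tends to $1$ as $N\to\infty$, for every $n$ and
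$\kappa$.
\end{remark}

\section{Central limit theorem}\label{sec:clt}

For completeness we prove the remaining theorem of \cite{KS}, which concerns the
empirical measure $\hat\eta_n^N=N^{-1}\sum_{i=1}^N\delta_{\xi_n^i}$ of the free
particles. The usual induction for particle filters \cite{Chopin,Kunsch} applies
directly, because the reference enters each step through terms of order $1/N$.

\begin{theorem}\label{thm:clt}
Let $n\ge0$ and suppose that $G_0,\dots,G_{n-1}$ and $f$ are bounded. For any
reference path, $\sqrt N\,(\hat\eta_n^N(f)-\eta_n(f))$ converges in distribution
to $\mathcal N(0,\sigma_n^2(f))$ as $N\to\infty$, where
\[
\sigma_n^2(f)=\sum_{k=0}^n
\frac{\eta_k\big(\{Q_{k,n}(f-\eta_n(f))\}^2\big)}{\eta_k(Q_{k,n}1)^2}.
\]
\end{theorem}

\begin{remark}
This is the variance in \cite[Theorem 7]{KS} evaluated at $f-\eta_n(f)$. The
formula there must be read with $f$ centred, since the variance has to vanish
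for constant $f$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The case $n=0$ is the classical central limit theorem. Assume the result for
$n-1$. By \eqref{eq:mu}, for bounded $\varphi$,
\begin{equation}\label{eq:lln}
\mu_n(\varphi)
=\frac{\hat\eta_{n-1}^N(Q_n\varphi)+O(1/N)}{\hat\eta_{n-1}^N(G_{n-1})+O(1/N)}
\longrightarrow\frac{\eta_{n-1}(Q_n\varphi)}{\eta_{n-1}(G_{n-1})}=\eta_n(\varphi)
\end{equation}
in probability. We may assume that $\eta_n(f)=0$, so that $\eta_{n-1}(Q_nf)=0$.
Write $\sqrt N\,\hat\eta_n^N(f)=V_N+W_N$ with $W_N=\sqrt N\,\mu_n(f)$. By the first
equality in \eqref{eq:lln}, the induction hypothesis and Slutsky's lemma, $W_N$
converges in distribution to a centred Gaussian with variance
$s^2=\sigma_{n-1}^2(Q_nf)/\eta_{n-1}(G_{n-1})^2$.

Given $\F_{n-1}$, the variable $\sqrt N\,V_N$ is a sum of $N$ independent,
identically distributed, centred terms bounded by $2\|f\|_\infty$. Taylor's
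formula and \eqref{eq:lln} give, for real $\theta$,
\[
\E(e^{i\theta V_N}\mid\F_{n-1})
=\Big(1-\frac{\theta^2\{\mu_n(f^2)-\mu_n(f)^2\}}{2N}+O(N^{-3/2})\Big)^N
\longrightarrow e^{-\theta^2\eta_n(f^2)/2}
\]
in probability, and hence in $L^1$ by boundedness. Since $W_N$ is
$\F_{n-1}$-measurable,
\[
\E\,e^{i\theta(V_N+W_N)}\longrightarrow e^{-\theta^2\{\eta_n(f^2)+s^2\}/2}.
\]
Finally, $\eta_n(f^2)+s^2=\sigma_n^2(f)$, because
$\eta_k(Q_{k,n}1)=\eta_k(Q_{k,n-1}1)\,\eta_{n-1}(G_{n-1})$ for $k<n$.
\end{proof}

\section{Discussion}\label{sec:disc}

The stability proof in \cite{KS} combines a perturbation bound for the last
selection, a computation of the residual at each earlier time, a second-order
bias estimate taken from \cite{DM}, and a conditional Jensen inequality for the
weight of the reference. Lemma~\ref{lem:one} replaces all four. It also removes
the term in $\kappa^2$, which came from the bias estimate.

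The most direct earlier proofs of the $n/N$ rate that we know are the
minorizations in \cite{LDM} and \cite{ALV}. In \cite{LDM}, the reference is
discarded from the numerator, two weights in the denominator are replaced by
their supremum, and Jensen's inequality is applied to the others. Each such step
changes the denominator, so a backward recursion has to be carried along and
its solution bounded. In \cite{ALV}, the kernel is first represented through a
doubly conditional particle system, and the expected estimate of the normalizing
constant in that system must then be bounded. Here the functions $h_k$ are fixed
by the model, and the local errors are simply added.

When the mixing constants of \cite{LDM} are bounded by $\kappa$, their
minorization constant is at least $\{N/(N-1+2\kappa)\}^{n+1}$. To first order
this costs $(2\kappa-1)/N$ in total variation per time step, against the optimal
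$\kappa/N$ in \eqref{eq:main}. It does not yield \eqref{eq:KS} in all cases. For
$n=1$, $\kappa=2$, $\|f\|_\infty\le1$ and large $N$, the minorization gives about
$12/N$, the bound \eqref{eq:KS} is about $11/N$, and \eqref{eq:main} gives about
$8/N$.

Minorization does give more in other directions. It proves uniform ergodicity
for every $N\ge1$, and its constants involve the deterministic laws $\eta_k$ in
place of the random laws $\mu_k$, which permits weaker mixing assumptions. The
bound \eqref{eq:main}, like \eqref{eq:KS}, is informative only when $N$ is at
least of order $n$.

\end{document}
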